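# Technical Note: Optimal Splits by Slicing the Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breiman (1996) showed that if the cases at a node may be divided between two children in any way, then the largest decrease in a concave impurity is attained with every class kept whole. We prove this from a telescoping sum and the definition of concavity, applied once to each child. The proof covers every real-valued concave impurity and uses no derivatives, continuity or theorem on extreme points. We also show, without case analysis, that isolating a largest class is optimal for the gini criterion.

**Keywords:** Classification trees, Impurity, Concavity

## 1. Introduction

Classification trees are usually grown by choosing, at each node, the split that most reduces an impurity (Breiman et al., 1984). Breiman (1996) compared the standard criteria by finding the split each would choose if the input variables imposed no restriction. His main theorem says that some best split divides no class. This note gives a simpler proof.

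To fix notation, let a node have class proportions $\mathbf p=(p_1,\ldots,p_J)$. A split $s$ is a point $\boldsymbol\alpha\in[0,1]^J$, where $\alpha_j$ is the fraction of class $j$ that goes left. The sizes $P_L,P_R$ of the children and their class proportions $\mathbf p_L,\mathbf p_R$ are determined by

$$P_L\,p_{j,L}=\alpha_jp_j,\qquad P_R\,p_{j,R}=(1-\alpha_j)p_j .$$

An empty child has size zero and is assigned the proportions $\mathbf p$. The vertices of the cube are the splits that keep all classes whole.

Let $\phi$ be a real-valued concave function on the probability vectors, so that its value at a finite weighted average is at least the weighted average of its values. The decrease in impurity is

$$\theta(s)=\phi(\mathbf p)-P_L\phi(\mathbf p_L)-P_R\phi(\mathbf p_R).$$

The main examples are the gini, $\phi(\mathbf x)=1-\sum_jx_j^2$, and the entropy, $\phi(\mathbf x)=-\sum_jx_j\log x_j$ with $0\log0=0$. Breiman assumes a negative semidefinite Hessian, a condition he calls "convex". It implies concavity in the present sense.

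Breiman's proof computes the Hessian of $P_L\phi(\mathbf p_L)$ in $\boldsymbol\alpha$, and then uses the principle that a concave function on a cube is smallest at an extreme point. The simplest general proof we know is that of He et al. (2019, Lemma 1), written for quantizers. It obtains concavity in $\boldsymbol\alpha$ by mixing two arbitrary splits, and then quotes the same principle. For the entropy, see also Kurkoski and Yagi (2014) and Geiger and Amjad (2016). The latter combine the known convexity of mutual information with a decomposition of stochastic matrices into deterministic ones due to Davis (1961). Another line of work describes optimal partitions by nearest-neighbor or hyperplane conditions (Chou, 1991; Burshtein et al., 1992; Coppersmith et al., 1999; Nguyen and Nguyen, 2019).

Our proof cuts the node into slices, each with the class proportions of the parent, so that the given split divides no class within any slice. Cutting cannot increase impurity, so some slice is split at least as well as the whole node. Both ingredients are old. That cutting cannot increase a concave impurity is in Breiman et al. (1984). The slices are the level sets used in the Lovász (1983) extension. They also describe a randomized rule as a deterministic function of one uniform variable, as in Saldi et al. (2013). Applying the first fact directly to these slices gives the whole theorem.

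Section 2 contains the proof. Section 3 recovers Breiman's optimal splits for the entropy, gini and twoing criteria, with a shorter argument for the gini in the Appendix. Section 4 compares the proofs.

## 2. Splits into Whole Classes Suffice

**THEOREM 1** *Let $\phi$ be real-valued and concave on the probability vectors. For every $\mathbf p$, the decrease $\theta$ has a maximum over $[0,1]^J$, and some vertex attains it.*

**Proof:** Given a split $s$, number the classes so that $\alpha_1\ge\cdots\ge\alpha_J$, and put $\alpha_0=1$, $\alpha_{J+1}=0$. For $0\le k\le J$, let $s_k$ send classes $1,\ldots,k$ left and the rest right, and mark its children by a superscript $k$. The weights $w_k=\alpha_k-\alpha_{k+1}$ are nonnegative and sum to one.

Class $j$ goes left under $s_k$ exactly when $k\ge j$, and $\sum_{k\ge j}w_k=\alpha_j$. Therefore

$$P_L\,\mathbf p_L=\sum_k w_kP_L^k\,\mathbf p_L^k .$$

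Summing coordinates shows that the coefficients $w_kP_L^k$ add up to $P_L$. So concavity of $\phi$ gives

$$P_L\,\phi(\mathbf p_L)\ \ge\ \sum_k w_kP_L^k\,\phi(\mathbf p_L^k), \tag{2.1}$$

both sides being zero if $P_L=0$. The same holds for the right child, since $\sum_{k<j}w_k=1-\alpha_j$. Subtracting both inequalities from $\phi(\mathbf p)$,

$$\theta(s)\ \le\ \sum_k w_k\,\theta(s_k). \tag{2.2}$$

Each $s_k$ is a vertex, so no split does better than the best of the $2^J$ vertices. ■

For example, $\boldsymbol\alpha=(.9,.6,.2)$ is sliced as follows. Each slice is a scaled copy of the node, and inequality (2.1) says that pooling the entries marked L cannot lower their total impurity.

| Slice $k$ | Thickness $w_k$ | Class 1 | Class 2 | Class 3 |
|:-:|:-:|:-:|:-:|:-:|
| 0 | .1 | R | R | R |
| 1 | .3 | L | R | R |
| 2 | .4 | L | L | R |
| 3 | .2 | L | L | L |

The case of equality gives a little more. *If $\phi$ is strictly concave, $J\ge2$ and all $p_j>0$, then every maximizer is a vertex.* This applies to the gini and the entropy.

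Indeed, a maximizer gives equality in (2.1) and in its analogue on the right. The vectors $\mathbf p_L^1,\ldots,\mathbf p_L^J$ have different supports, so at most one of $w_1,\ldots,w_J$ is positive. Likewise at most one of $w_0,\ldots,w_{J-1}$ is positive. Away from the vertices at least two weights are positive, so these must be $w_0$ and $w_J$ alone. Then all $\alpha_j$ are equal and $\theta(s)=0$. This is not a maximum, because strict concavity gives $\theta(s_1)>0$.

## 3. Optima for Three Criteria

Identify a vertex with the set $\mathcal C$ of classes it sends left, and write $P(\mathcal C)=\sum_{j\in\mathcal C}p_j$.

For the entropy, $P_L\phi(\mathbf p_L)=P_L\log P_L-\sum_{j\in\mathcal C}p_j\log p_j$ at a vertex, and similarly on the right. Hence

$$\theta=-P_L\log P_L-P_R\log P_R,$$

and the best vertices are those with $P_L$ nearest to $1/2$.

For the gini, put

$$\lambda(\mathcal C)=\frac1{P(\mathcal C)}\sum_{j\in\mathcal C}p_j^2,\qquad G(\mathcal C)=\lambda(\mathcal C)+\lambda(\mathcal C^c),$$

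with $\lambda(\mathcal C)=0$ if $P(\mathcal C)=0$. At a vertex $P_L\phi(\mathbf p_L)=P_L-\lambda(\mathcal C)$, and similarly on the right, so

$$\theta=G(\mathcal C)-\sum_jp_j^2. \tag{3.1}$$

**PROPOSITION** (Breiman, 1996) *For the gini, separating a largest class from all the others maximizes $\theta$ over $[0,1]^J$.*

The proof is in the Appendix.

The twoing criterion is

$$\tau(s)=\frac{P_LP_R}{4}\Big[\sum_j|p_{j,L}-p_{j,R}|\Big]^2 .$$

Following Breiman, we treat it through two-class problems. For a set $\mathcal D$ of classes, write $\mathbf x(\mathcal D)=\sum_{j\in\mathcal D}x_j$. The function $\mathbf x(\mathcal D)(1-\mathbf x(\mathcal D))$ is concave, and its decrease under $s$ is the two-point variance

$$\theta_{\mathcal D}(s)=P_LP_R\,[\mathbf p_L(\mathcal D)-\mathbf p_R(\mathcal D)]^2 .$$

The differences $p_{j,L}-p_{j,R}$ sum to zero, so the largest absolute value of the bracket over all $\mathcal D$ is $\frac12\sum_j|p_{j,L}-p_{j,R}|$. Thus $\tau=\max_{\mathcal D}\theta_{\mathcal D}$. By Theorem 1 each $\theta_{\mathcal D}$ is maximized at a vertex, and hence so is $\tau$.

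At a vertex the children share no class, so $\tau=P_LP_R$. (Breiman gives $P_LP_R/4$, which has the same maximizers.) Again the best vertices are those with $P_L$ nearest to $1/2$.

## 4. Discussion and Conclusions

The proofs of Breiman and of He et al. have two stages. They first show that the impurity of the children is concave on the whole cube, and then appeal to a theorem about minima of concave functions. In Section 2, inequality (2.1) takes the same kind and amount of work as the first stage of He et al. Because the splits being mixed are already vertices, the proof ends there. The extreme-point theorem is replaced by the identity $\sum_{k\ge j}w_k=\alpha_j$.

The saving over He et al. is thus one of their two stages, and it comes from the choice of mixture rather than from a new inequality. The saving over Breiman also includes the Hessian computation. Geiger and Amjad likewise average over deterministic rules, but they treat only the entropy and cite both the decomposition and the convexity.

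Proofs that use derivatives or tangent planes need extra care when a child lacks a class. The entropy has no finite tangent plane there, and every nontrivial vertex has such children. Inequality (2.1) holds at these points as it stands.

The proof also shows where to find a vertex at least as good as a given split. By (2.2), it is enough to try the $J+1$ ways of cutting the list of classes sorted by $\alpha_j$. This list of candidates depends on neither $\mathbf p$ nor $\phi$.

For the gini, Breiman reduces to single classes by separate arguments for $p_i\ge1/2$ and $p_i\le1/2$, and then compares single classes through a further identity. The identity in (A.2) below is equivalent to his identity (A.3), but is arranged so that its sign is evident. Both cases and the final comparison drop out.

## Appendix

**Proof of the proposition:** Let $p_1$ be a largest proportion. We may assume $p_1<1$, since otherwise $\theta$ vanishes identically. By Theorem 1, equation (3.1) and the symmetry $G(\mathcal C)=G(\mathcal C^c)$, it suffices to show $G(\{1\})\ge G(\mathcal C)$ whenever $1\in\mathcal C$.

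Write $P(\mathcal C)=p_1+a$ and $P(\mathcal C^c)=b$, so that $a+b=1-p_1>0$. On a set of positive mass, $\lambda$ is a weighted average of the $p_j$ in that set. So $\lambda$ never exceeds $p_1$ or the mass of the set. In particular

$$p_1\ \ge\ \lambda(\mathcal C)\ \ge\ \frac{p_1^2}{p_1+a}\ \ge\ p_1-a,$$

so $\lambda(\mathcal C)=p_1-\sigma a$ for some $\sigma\in[0,1]$. Since both $p_1$ and $b$ are at least $\lambda(\mathcal C^c)$,

$$\mu:=(1-\sigma)p_1+\sigma b\ \ge\ \lambda(\mathcal C^c). \tag{A.1}$$

Now

$$\sum_{j\in\mathcal C,\ j\ne1}p_j^2=(p_1+a)(p_1-\sigma a)-p_1^2=a\mu-\sigma a(a+b).$$

Adding $\sum_{j\notin\mathcal C}p_j^2=b\lambda(\mathcal C^c)$ and using (A.1),

$$G(\{1\})=p_1+\frac{\sum_{j\ne1}p_j^2}{a+b}
=\lambda(\mathcal C)+\frac{a\mu+b\lambda(\mathcal C^c)}{a+b}
\ \ge\ \lambda(\mathcal C)+\lambda(\mathcal C^c). \tag{A.2}$$

The last expression is $G(\mathcal C)$. ■

## References

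Breiman, L. (1996). "Technical note: Some properties of splitting criteria," Machine Learning 24, 41–47.

Breiman, L., Friedman, J., Olshen, R., & Stone, C. (1984). "Classification and Regression Trees," Wadsworth.

Burshtein, D., Della Pietra, V., Kanevsky, D., & Nádas, A. (1992). "Minimum impurity partitions," Annals of Statistics 20, 1637–1646.

Chou, P.A. (1991). "Optimal partitioning for classification and regression trees," IEEE Transactions on Pattern Analysis and Machine Intelligence 13, 340–354.

Coppersmith, D., Hong, S.J., & Hosking, J.R.M. (1999). "Partitioning nominal attributes in decision trees," Data Mining and Knowledge Discovery 3, 197–217.

Davis, A.S. (1961). "Markov chains as random input automata," American Mathematical Monthly 68, 264–267.

Geiger, B.C. & Amjad, R.A. (2016). "Hard clusters maximize mutual information," arXiv:1608.04872.

He, X., Cai, K., Song, W., & Mei, Z. (2019). "Dynamic programming for sequential deterministic quantization of discrete memoryless channels," arXiv:1901.01659.

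Kurkoski, B.M. & Yagi, H. (2014). "Quantization of binary-input discrete memoryless channels," IEEE Transactions on Information Theory 60, 4544–4552.

Lovász, L. (1983). "Submodular functions and convexity," in Mathematical Programming: The State of the Art, 235–257, Springer.

Nguyen, T. & Nguyen, T. (2019). "Minimizing impurity partition under constraints," arXiv:1912.13141.

Saldi, N., Linder, T., & Yüksel, S. (2013). "Randomized quantization and source coding with constrained output distribution," arXiv:1309.2915.
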